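# One-class Classification without Negative Sampling: Polynomial-Time Recovery of Well-Conditioned Low-Degree Scores under an Unknown Monotone Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-class classifier needs the density of normal data only up to a monotone transformation. It is commonly trained against negative samples, drawn uniformly or by Monte Carlo. We show that these are unnecessary when the density on a cube is an unknown monotone function of an unknown polynomial of fixed degree. We assume that the data are not almost uniform, that the normalizing constant is stable under small shifts of the polynomial, and that the polynomial is not close to a product plus a constant. One singular value decomposition then recovers the polynomial, with time and sample size polynomial in the dimension and the condition number. For data uniform on a superlevel set, stability alone suffices to learn the set with small relative error, even if its volume is exponentially small. If unique signature schemes exist, no efficient algorithm can learn to sample from all distributions that meet our assumptions.

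## 1 Introduction

Known anomalies rarely represent all the ways in which a system can fail. The standard protection against the remaining ones is to reject the points where normal data have low density. Only the ordering of points by density matters for this purpose. Borisyak et al. (2019) accordingly call any monotone transformation of the density a *unitary classification solution*, and build $(1+\varepsilon)$-class classification on two losses that produce one.

The first loss classifies normal data against uniform noise (see also Steinwart et al., 2005). In high dimension the normal region may fill an exponentially small part of the space, and polynomially many uniform points carry little information about its boundary. The second loss draws negative samples from the current energy-based model. This needs Markov chain Monte Carlo, whose cost those authors name as the main drawback of their approach.

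Score matching (Hyvärinen, 2005) needs no negative samples. However, it fits the density itself and requires it to be smooth. It does not use the freedom of a monotone transformation, and it does not apply to data that are uniform on an unknown region. This leaves a basic question: can a one-class solution be computed efficiently even when sampling from the model is intractable?

**Contribution** We give a positive answer for densities of the form $s(g(x))$ on a cube. Here $g$ is an unknown polynomial of fixed degree, and the *link* $s$ is an unknown nondecreasing function, possibly discontinuous.

- Under three conditioning assumptions, a quadratic loss that involves only normal data recovers $g$ uniformly on the cube in polynomial time (Theorem 1). The resulting detector rejects every point that the ideal one-class detector rejects, with slightly more false alarms.
- If the data are uniform on $\{g>t\}$, one stability assumption suffices to learn this set with small error relative to its own volume (Theorem 2). The assumption holds for every polynomial at most thresholds (Proposition 4).
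- If unique signature schemes exist, learning to sample is hard under the same assumptions (Proposition 3). In this model, one-class classification is therefore strictly easier than generative modelling.

The exponents in our bounds depend only on the degree. The proofs do not give their values.

**Notation** Let $d\ge2$, let $\Omega=[-1,1]^d$, and let $U$ be the uniform distribution on $\Omega$. All sets are subsets of $\Omega$. We write $\mathcal P_k$ for the real polynomials of degree at most $k$, and $\|q\|$ for the Euclidean norm of the coefficients of $q$. The normal distribution $P$ has density
$$p(x)=s(g(x))$$
with respect to $U$, where $g\in\mathcal P_k$ is nonconstant and $s:\mathbb R\to[0,\infty)$ is nondecreasing. An increasing affine change of $g$ can be absorbed into $s$, so we take $g(0)=0$ and $\|g\|=1$.

For a false-alarm rate $\alpha\in(0,1)$, the ideal acceptance region is $S_\alpha=\{g\ge t_\alpha\}$, where $P(S_\alpha)=1-\alpha$. It has the least volume among sets of this probability. We put $Z(\eta)=\mathbb E_U\,s(g+\eta)$, so that $Z(0)=1$. The degree $k\ge 1$ is fixed throughout. The letter $C$ denotes constants that depend only on $k$ and may change from line to line.

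## 2 Bracket method

Suppose first that $s$ is smooth. Whatever the link is, $\nabla p$ is parallel to $\nabla g$. This can be tested on data by integration by parts. Put
$$w_i=1-x_i^2,\qquad \{a,b\}_{ij}=\partial_ia\,\partial_jb-\partial_ja\,\partial_ib .$$
Let $q,\phi$ be polynomials and let $\psi=w_iw_j\phi$. Then $\{q,\psi\}_{ij}=\partial_j(\psi\,\partial_iq)-\partial_i(\psi\,\partial_jq)$, and $\psi$ vanishes on the faces $x_i=\pm1$ and $x_j=\pm1$. Hence
$$\mathbb E_U\big[s(g)\,\{q,w_iw_j\phi\}_{ij}\big]=\mathbb E_U\big[s'(g)\,w_iw_j\,\phi\,\{g,q\}_{ij}\big].\tag{1}$$
The left side is an average over normal data and is linear in $q$. The right side vanishes for $q=g$. This suggests the *bracket loss*
$$\mathcal L(q)=\|B_Pq\|^2=\sum_{i<j}\ \sum_{|\nu|\le2k-2}\Big(\mathbb E_P\,\{q,\,w_iw_jx^\nu\}_{ij}\Big)^2,\tag{2}$$
where $x^\nu$ ranges over monomials and $B_Pq$ is the vector of the expectations shown. The matrix $B_P$ is a linear function of the moments of $P$ of order at most $3k$.

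Monotonicity is the reason why test functions of low degree suffice. For $\phi=\{g,q\}_{ij}$, the integrand on the right of (1) is nonnegative. So $\mathcal L(q)=0$ forces $\nabla q$ to be parallel to $\nabla g$ wherever the link increases.

### 2.1 Recovering the score

We now allow any nondecreasing link. We measure the conditioning of the problem by a single number $K\ge d$.

- **A1.** The total variation distance between $P$ and $U$ is at least $1/K$.
- **A2.** $Z(\eta)-Z(-\eta)\le K\eta^{1/k}$ for all $0<\eta\le1/K$.
- **A3.** $\|g-uv-c\|\ge1/K$ whenever $c\in\mathbb R$, $u\in\mathcal P_a$, $v\in\mathcal P_{k-a}$ and $1\le a<k$.

Assumption A2 says that a very small shift of the score changes the density little. Assumption A3 concerns identifiability. For example, $(1-|x|^2)v(x)$ is positive on the same set for every positive $v$, so uniform data on that set cannot reveal $v$. The normal region may be nonconvex, may have exponentially many components, and may have exponentially small volume.

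**Theorem 1** *Assume A1–A3, and let $\epsilon,\delta\in(0,1)$.*

*(a) Given the moments of $P$ of order at most $3k$, each with error at most $\zeta$, Algorithm 1 returns a polynomial $\hat g$ with*
$$\sup_\Omega|\hat g-g|\le K^C\zeta .$$
*With the empirical moments of $n$ independent normal samples, the error is at most $K^C\sqrt{\log(2/\delta)/n}$ with probability at least $1-\delta$.*

*(b) If $n\ge(K/\epsilon)^C\log(2/\delta)$, then with probability at least $1-\delta$ the regions returned by Algorithm 1 satisfy*
$$\hat S_\alpha\subseteq S_\alpha,\qquad P(\hat S_\alpha)\ge1-\alpha-\epsilon\qquad\text{for all }\alpha\in(0,1-\epsilon).$$
*The running time is polynomial in $n$ and $d$.* ∎

The inclusion in (b) is pointwise. The detector therefore has at least the power of the ideal one-class detector against every distribution of anomalies, seen or unseen. Known anomalies can still be used, by intersecting $\hat S_\alpha$ with the acceptance region of any two-class classifier. The inclusion survives, and the false-alarm rates at most add.

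The idea of the proof is as follows. A small loss makes $q$ almost constant along some patch of a level set $\{g=t\}$. The loss and the number of such patches both scale with the volume of the normal region, so this volume cancels. A polynomial that is constant on a patch of an irreducible hypersurface is constant on all of it, which makes $q$ an affine function of $g$.

The main difficulty is to make the last step quantitative with only a polynomial loss in $d$. We do so by discarding all superpolynomially small errors at once. This produces a ring in which unique factorization holds exactly. Appendices A and B contain the proof.

### 2.2 Uniform data without the algebraic assumption

Let $P$ be uniform on $S=\{g>t\}$, where $\min_\Omega g\le t<\max_\Omega g$. Assumption A2 becomes
$$U(|g-t|\le\eta)\le K\eta^{1/k}\,U(S),\qquad 0<\eta\le1/K.\tag{3}$$
The polynomial need not be identifiable, but the set can still be learned. Following Lasserre and Putinar (2015), we use Stokes' formula to look for a polynomial that vanishes on the boundary of $S$. Let $M_Pq$ be the vector with entries
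$$\mathbb E_P\,\partial_i(w_i\,q\,x^\nu),\qquad 1\le i\le d,\quad|\nu|\le2k-1 .$$
It also depends only on the moments of order at most $3k$.

**Theorem 2** *Let $P$ be uniform on $S=\{g>t\}$, and assume only (3), with $K\ge d$. Let $\epsilon,\delta\in(0,1)$. With $(K/\epsilon)^C\log(2/\delta)$ normal samples, and in time polynomial in this number, Algorithm 2 returns $\hat q\in\mathcal P_k$ such that, with probability at least $1-\delta$,*
$$U\big(S\,\triangle\,\{\hat q>0\}\big)\le\epsilon\,U(S).$$
∎

A polynomial that fits the boundary near the data might also be positive on a huge region far from them. Algorithm 2 prevents this by taking an approximate solution of $M_Pq=0$ of the lowest possible degree. Such a solution approximately divides $g-t$, and the remaining factors have almost no effect on the sign. Appendix C contains the proof.

### 2.3 Comparison with sampling

For uniform $P$, the optimal energy-based model of Borisyak et al. (2019) is $P$ itself. Its negative phase must therefore generate new normal data. This can be infeasible on instances covered by both theorems.

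In a *unique signature scheme*, every message has exactly one valid signature under a given public key. Moreover, no polynomial-time algorithm that sees signatures of random messages can sign a new message with non-negligible probability. See Lysyanskaya (2002) for a construction.

**Proposition 3** *Suppose that a unique signature scheme exists. Then there is a family of uniform distributions $P$ on sets $\{g>t\}$, with $k=2$, that satisfy A1–A3 with $K=d^{O(1)}$ and have the following property. No polynomial-time algorithm, given $g$, $t$ and samples from $P$, produces for every member, with probability at least $1/2$, an efficient sampler within total variation distance $1/2$ of $P$. This holds even if both distributions are rounded to the nearest vertex of $\Omega$.* ∎

The reduction follows De et al. (2015) and Canonne et al. (2020). Appendix D checks that it can be carried out with a polynomial condition number.

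## 3 Implementation details

Write $\hat{\mathbb E}$, $\hat B$ and $\hat M$ for the quantities obtained from estimated moments. Computing the moments takes $n\,d^{O(k)}$ operations, and both matrices have $d^{O(k)}$ entries. Inverse-polynomial numerical accuracy suffices throughout. The constants $C_0$ and $C_1$ below depend only on $k$ and are fixed in the proofs.

> **Algorithm 1: Bracket method**
>
> 1. Let $\hat g$ minimize $\|\hat Bq\|$ over $q\in\mathcal P_k$ with $q(0)=0$ and $\|q\|=1$.
> 2. Change the sign of $\hat g$ if $\hat{\mathbb E}\hat g<\mathbb E_U\hat g$. The second expectation is computed in closed form.
> 3. Let $\hat t_\alpha$ be the $\lceil(\alpha+\epsilon/4)n\rceil$-th smallest value of $\hat g$ on the sample.
> 4. Return $\hat g$ and $\hat S_\alpha=\{\hat g\ge\hat t_\alpha+2\gamma\}$, where $\gamma=(\epsilon/K)^{C_1}$.

Step 1 is a singular value decomposition. The score $\hat g$ has no tuning parameter except the degree, and the link is never estimated.

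> **Algorithm 2: Lowest-degree boundary**
>
> 1. Put $K_0=\max(K,10/\epsilon)$ and $K_{j+1}=3K_j^{C_0}$.
> 2. For $j=0,1,\dots,k$, let $q_j$ minimize $\|\hat Mq\|$ over unit vectors $q\in\mathcal P_j$. Stop at the first $j$ with $\|\hat Mq_j\|\le2/K_{j+1}$, or at $j=k$.
> 3. Return whichever of $\pm q_j$ is positive on more of $O(\log(2/\delta))$ fresh normal samples.

Both polynomials are computed from moments. They therefore tolerate arbitrary corruption of a sufficiently small inverse-polynomial fraction of the data.

## 4 Relation to other methods

Pabbaraju et al. (2023) prove polynomial sample bounds for score matching on exponentials of low-degree polynomials, a family for which maximum likelihood is computationally hard. There the link is known and smooth. Theorem 1 allows it to be unknown and discontinuous, at the price of A3. Weights that cancel boundary terms go back to Hyvärinen (2007).

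De et al. (2015) and Canonne et al. (2020) study learning from positive examples when the positive set may be exponentially small. Their learners output samplers. Canonne et al. handle halfspaces for a log-concave background and quadratic thresholds for a Gaussian one. They prove cryptographic hardness for degree two in the first setting and degree four in the second. Theorem 2 shows that, on the cube and under (3), this barrier does not apply to classification in any fixed degree.

Other algorithms for polynomial thresholds, or for positive samples, work with additive error or assume a lower bound on the mass of the set (Diakonikolas et al., 2018; Kontonis et al., 2019; Lee et al., 2025). For relative error, their cost grows with $1/U(S)$. Gao et al. (2025a,b) make no assumption on the distribution, but compete only with balls, unions of balls or ellipsoids, within volume factors that grow with $d$. We know of no earlier polynomial-time result for higher-degree thresholds of exponentially small volume, or for higher-degree scores with an unknown link.

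Lasserre and Putinar (2015) recover an algebraic boundary from finitely many exact moments, and the equations $M_Pq=0$ are essentially theirs. Theorem 2 adds stability that is polynomial in the dimension, together with control of the whole positive set. Loss (2) is a classical counterpart of the commutator equations used to learn quantum Hamiltonians from stationary states (Qi and Ranard, 2019; Bairey et al., 2019). The accuracy of those methods depends on a spectral gap. Our main technical step is to prove such a gap in the present model.

The algebraic tool is the polynomiality criterion of Erman et al. (2019), who applied it to ultraproducts of polynomial rings. We apply it to a metric version, over a field of asymptotic numbers in the sense of Robinson (1973).

## 5 Examples

This section gives cases in which the assumptions hold. The two propositions are proved in Appendix D.

If $\log s$ is $\beta$-Lipschitz, then $Z(\eta)-Z(-\eta)\le2\sinh(\beta\eta)$, so A2 holds for $K\ge3\beta$. This covers Gibbs densities at polynomially bounded inverse temperature, as well as logistic links of polynomially bounded slope.

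Replacing a fraction $\pi<1$ of the data by uniform noise changes the link to $(1-\pi)s+\pi$. Theorem 1 then applies with $K/(1-\pi)$ in place of $K$.

For sharp thresholds, A2 holds at most levels of every polynomial.

**Proposition 4** *Let $g\in\mathcal P_k$ be any normalized polynomial, and let $\rho\in(0,1)$. For all $t\in[\min_\Omega g,\max_\Omega g)$ outside a set of Lebesgue measure at most $\rho$, condition (3) holds with $K=Cd\rho^{-1}\log(2d/\rho)$.* ∎

The range of $g$ has length at least $d^{-C}$. So Theorem 2 runs in polynomial time for every polynomial of fixed degree and all but an inverse-polynomial fraction of thresholds.

Assumption A3 is vacuous for $k=1$. For higher degrees it holds after a small random perturbation.

**Proposition 5** *Let $d\ge3$, $k\ge2$ and $\rho,\delta\in(0,1)$. Add independent $N(0,\rho^2)$ noise to all nonconstant coefficients of any normalized polynomial in $\mathcal P_k$, and normalize again. With probability at least $1-\delta$, the result satisfies A3 with $K=(d/(\rho\delta))^C$.* ∎

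## 6 Conclusion

For well-conditioned densities that are monotone in a polynomial of fixed degree, a one-class solution can be computed in polynomial time from normal data alone. The method needs no negative samples, no partition function and no estimate of the link. It succeeds on instances where, under a cryptographic assumption, new normal data cannot be generated efficiently.

The results are theoretical. They assume a correct model up to inverse-polynomial error, and they give no explicit exponents. Explicit exponents, tolerance to a constant fraction of arbitrary outliers, and guarantees for neural scores remain open.

## Appendix A.

This appendix collects the tools common to both theorems.

**Norms.** A polynomial $f$ of bounded degree in at most $K$ variables has at most $K^C$ coefficients. Hence $\sup_\Omega|f|$, $\|\partial_if\|$ and the Lipschitz constant of $f$ on $\Omega$ are at most $K^C\|f\|$. Likewise $\|fh\|\le K^C\|f\|\|h\|$. For every axis-parallel cube $Q\subseteq\Omega$ of side $r\le1$,
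$$\mathbb E_{x\sim\mathrm{Unif}(Q)}f(x)^2\ge(r/K)^C\|f\|^2.\tag{4}$$
To see this, expand $f$ in the orthonormal tensor Legendre basis of $Q$. At most $K^C$ basis elements occur, and each has coefficient norm at most $(K/r)^C$. In these bounds, $C$ depends only on the degree bound.

We also use the inequality of Carbery and Wright (2001). For a log-concave probability measure $\mu$ and a nonzero polynomial $f$ of degree at most $e$,
$$\mu(|f|\le\gamma)\le O(e)\,\big(\gamma/\|f\|_{L^2(\mu)}\big)^{1/e}.\tag{5}$$

**Segments.** Given a coordinate $i$, write $x=(x',y)$ with $y=x_i$. The letter $U$ also denotes the uniform law of $x'$. Let $G_i(f,\eta)$ be the set of $x'$ for which $f(x',\cdot)$ takes both a value $\ge\eta$ and a value $\le-\eta$ on $[-1,1]$. Put
$$J_i(f,\phi)=\mathbb E_{x'\sim U}\sum_y\phi(x',y)^2,$$
where the sum runs over the points $y\in(-1,1)$ at which $f(x',\cdot)$ changes sign.

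**Lemma 1** *For every polynomial $f$ and every $\eta>0$,*
$$U(f>0)\,U(f\le0)\le\sum_{i=1}^dU(G_i(f,\eta))+d\,U(|f|<\eta).$$

**Proof.** The left side is the variance of $\mathbf 1\{f>0\}$. By the Efron–Stein inequality, it is at most the sum over $i$ of the mean variance on segments in direction $i$. The variance on a segment is at most the smaller of the relative lengths of $\{f>0\}$ and $\{f\le0\}$. If $x'\notin G_i(f,\eta)$, one of these two sets lies in $\{|f|<\eta\}$. ∎

**The limit ring.** Consider a sequence of problems indexed by $m$, with dimensions $d_m$ and parameters $K_m\ge d_m\ge2$. Fix a nonprincipal ultrafilter on the indices. All statements about sequences are meant to hold for a set of indices in this ultrafilter.

Let $f_m$ be polynomials in $d_m$ variables, of degree bounded independently of $m$. Call the sequence *moderate* if $\|f_m\|\le K_m^b$ for some constant $b$. Call it *negligible* if $\|f_m\|\le K_m^{-b}$ for every constant $b$. The same terms apply to sequences of numbers.

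Let $R$ be the ring of moderate sequences modulo negligible ones. It is graded by degree. Its part $\mathbb F$ of degree zero contains $\mathbb R$. It is a field, because a number that is not negligible has a moderate inverse.

We usually drop the index $m$. A coordinate $i$ then means a sequence $(i_m)$, and it defines a derivation $\partial_i$ of $R$. A point of $\Omega$ means a sequence of points, and it defines an evaluation map $R\to\mathbb F$. When analytic quantities such as $G_i$ and $J_i$ appear, we fix representatives, of the same degree as the elements they represent. In arguments about $R$, constants may depend on the sequence but not on $m$.

**Lemma 2** *An element of $R$ that is killed by every $\partial_j$ belongs to $\mathbb F$. The ring $R$ is a unique factorization domain.*

**Proof.** If $f\notin\mathbb F$, the largest coefficient of a nonconstant monomial of $f_m$ is not negligible, since there are at most $K_m^C$ monomials. Choose $j_m$ among the variables of this monomial. Then $\partial_jf\ne0$.

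Erman et al. (2019, Section 2) prove the following criterion. Suppose that a commutative nonnegatively graded ring has a field of characteristic zero as its part of degree zero. Suppose also that every nonzero homogeneous element of positive degree has a nonzero image under some homogeneous derivation of negative degree. Then the ring is a polynomial ring over that field, possibly in infinitely many variables.

We have just verified these hypotheses for $R$. Polynomial rings over a field have unique factorization. ∎

In particular, degrees add under multiplication in $R$, and the units are the nonzero elements of $\mathbb F$.

For a fixed coordinate $i$ we have $R=R'[y]$, where $R'$ is the same construction in the variables $x'$. Lemma 2 applies to $R'$ as well. Let $L'$ be its field of fractions. Suppose that $f\in R$ is irreducible and $\partial_if\ne0$. By Gauss's lemma, $f$ is irreducible in $L'[y]$, and it divides an element of $R$ in $L'[y]$ only if it does so in $R$.

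**Lemma 3** *Let $f\in R$ be irreducible. Let $\eta>0$ be non-negligible, and suppose that $G=G_i(f,\eta)$ has positive measure. Then $\partial_if\ne0$, and $f$ divides no $w_j$. Moreover, $f$ divides every $\phi\in R$ for which $J_i(f,\phi)/U(G)$ is negligible.*

**Proof.** The polynomial $f$ varies by at least $2\eta$ along some segment in direction $i$, so $\partial_if\neq0$. If $f$ divided $w_j$, it would be an $\mathbb F$-multiple of $1\pm x_j$. It would then have one sign on $\Omega$ up to a negligible error, which contradicts $G\ne\emptyset$.

Suppose that $f$ does not divide $\phi$. Apply Bézout's identity in $L'[y]$ and clear denominators. This gives
$$F=a_1f+a_2\phi,\qquad 0\ne F\in R',\quad a_1,a_2\in R .$$
Hence there is a negligible $\xi$ such that, at every zero $(x',y)\in\Omega$ of $f$,
$$F(x')^2\le K^C\phi(x',y)^2+\xi .$$

Partition $[-1,1]^{d-1}$ into equal cubes of non-negligible side $r\le1$. Choose $r$ so small that $f(x',y)$ changes by less than $\eta$ when $x'$ moves within a cube. If a cube meets $G$, then $f(x',\cdot)$ changes sign for every $x'$ in that cube. By (4), the average of $\sum_y\phi(x',y)^2$ over such a cube is at least
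$$K^{-C}\big((r/K)^C\|F\|^2-\xi\big).$$
This number is positive, non-negligible and the same for all such cubes. The cubes cover $G$, so it is a lower bound for $J_i(f,\phi)/U(G)$. ∎

**Lemma 4** *Let $f\in R$ be irreducible, with $\partial_if\ne0$, and suppose that $f$ vanishes at a point $x_0\in\Omega$. Let $q\in R$. If $f$ divides $\{f,q\}_{ij}$ for every $j\ne i$, then $f$ divides $q-c$ for some $c\in\mathbb F$.*

**Proof.** The quotient $L=L'[y]/(f)$ is a finite field extension of $L'$. The element $\partial_if$ is invertible in $L$, because it is nonzero and has smaller degree in $y$ than $f$. For $j\ne i$, the operator
$$D_j=\partial_j-\frac{\partial_jf}{\partial_if}\,\partial_i$$
sends $f$ to zero. It therefore defines a derivation of $L$, which extends $\partial_j$ on $L'$. By hypothesis, $D_jq=\{f,q\}_{ij}/\partial_if=0$ in $L$.

Let $\pi$ be the monic minimal polynomial of $q\in L$ over $L'$. Applying $D_j$ to $\pi(q)=0$ gives a relation of lower degree, so $\partial_j$ kills every coefficient of $\pi$.

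Write a nonzero coefficient as $a/b$ with $a,b\in R'$ coprime. From $b\,\partial_ja=a\,\partial_jb$ we get $a\mid\partial_ja$ and $b\mid\partial_jb$. By degree, both derivatives vanish. This holds for every $j\neq i$, so $a,b\in\mathbb F$ by Lemma 2.

Thus $\pi$ has coefficients in $\mathbb F$, and $f$ divides $\pi(q)$ in $R$. Evaluation at $x_0$ shows that $c=q(x_0)\in\mathbb F$ is a root of $\pi$. Since $\pi$ is irreducible, $\pi(T)=T-c$. ∎

## Appendix B.

This appendix proves Theorem 1. The main step is a spectral gap for the bracket loss.

**Lemma 5** *We have $B_Pg=0$. Under A1–A3, every $q\in\mathcal P_k$ with $q(0)=0$ and $q\perp g$ satisfies $\|B_Pq\|\ge K^{-C}\|q\|$.*

**Proof.** Let $s_\rho$ be the convolution of $s$ with a smooth probability kernel supported in $[-\rho,\rho]$. It is smooth and nondecreasing. The link $s$ has countably many discontinuities, and the level sets of $g$ are null. So, for every fixed $\eta$, we have $s_\rho(g+\eta)\to s(g+\eta)$ boundedly and almost everywhere as $\rho\to0$. Applying (1) to $s_\rho$ and passing to the limit gives $B_Pg=0$.

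Suppose that no constant $C$ works. Then for every $m$ there is an instance satisfying A1–A3, with a unit vector $q\perp g$ such that $q(0)=0$ and $\|B_Pq\|<K^{-m}$.

*Step 1: choosing a level.* Work within the $m$-th instance. Put $\eta=(4K^3)^{-k}$, and let $X,X'\sim U$ be independent. As $\rho\to0$,
$$\int s_\rho'(t)\,U(g>t)\,U(g\le t)\,dt\ \longrightarrow\ \mathbb E\big(p(X)-p(X')\big)_+\ge\mathbb E\big(p(X)-1\big)_+\ge\frac1K,$$
by Jensen's inequality and A1. By A2,
$$d\int s_\rho'(t)\,U(|g-t|<\eta)\,dt\ \longrightarrow\ d\,\big(Z(\eta)-Z(-\eta)\big)\le\frac1{4K}.$$
Apply Lemma 1 to $g-t$ and integrate against $s_\rho'$. For all small $\rho$, there is a coordinate $i$ with
$$\int s_\rho'(t)\,U\big(G_i(g-t,\eta)\big)\,dt\ge\frac1{2K^2}.\tag{6}$$

Next use (1) with $\phi=\{g,q\}_{ij}$. This polynomial has degree at most $2k-2$ and norm at most $K^C$. The left side of (1) therefore converges to a number of size at most $K^C\|B_Pq\|$. For small $\rho$ we get
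$$\sum_{j\ne i}\mathbb E_U\big[s_\rho'(g)\,w_iw_j\{g,q\}_{ij}^2\big]\le K^{C-m}.$$
Put $\phi_j=w_iw_j\{g,q\}_{ij}$, and note that $\phi_j^2\le w_iw_j\{g,q\}_{ij}^2$. The substitution $t=g(x',y)$ on each segment gives
$$\int s_\rho'(t)\sum_{j\ne i}J_i(g-t,\phi_j)\,dt\le2\sum_{j\ne i}\mathbb E_U\big[s_\rho'(g)\,|\partial_ig|\,\phi_j^2\big]\le K^{C-m}.\tag{7}$$
By (6) and (7), there is a level $t$ for which $G=G_i(g-t,\eta)$ has positive measure and
$$\sum_{j\ne i}J_i(g-t,\phi_j)\le K^{C-m}\,U(G).\tag{8}$$
This level lies in the range of $g$, so $|t|\le K^C$.

*Step 2: passing to the limit ring.* Let $f=g-t\in R$. For $k\ge2$, the polynomials excluded by A3 include all of $\mathcal P_{k-1}$, so $f$ has degree $k$. For $k=1$, the same follows from $\|g\|=1$. A nontrivial factorization $f=uv$ would put $g$ at a negligible distance from $uv+t$, contrary to A3. Hence $f$ is irreducible.

By (8) and Lemma 3, $f$ divides $\phi_j$ for every $j\ne i$, and it divides neither $w_i$ nor $w_j$. So it divides $\{f,q\}_{ij}$. Also $\partial_if\neq0$, and $f$ has a zero in $\Omega$ because $G\ne\emptyset$.

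Lemma 4 gives $q=c+\lambda f$, and $\lambda\in\mathbb F$ by degree. Since $q(0)=g(0)=0$, we get $q=\lambda g$ in $R$. But orthogonality gives $\|q-\lambda g\|\ge1$ in every instance, a contradiction. ∎

**Proof of Theorem 1.** *(a)* We have $\|\hat B-B_P\|\le K^C\zeta$. Since $\|\hat B\hat g\|\le\|\hat Bg\|$ and $B_Pg=0$, it follows that $\|B_P\hat g\|\le K^C\zeta$. By Lemma 5, the component of $\hat g$ orthogonal to $g$ has norm at most $K^C\zeta$. Both are unit vectors, so $\hat g$ is within $K^C\zeta$ of $g$ or of $-g$.

To determine the sign, choose $t_0$ such that $s\le1$ to the left of $t_0$ and $s\ge1$ to the right. Such a point exists by A1. For every $\theta>0$,
$$\mathbb E_Pg-\mathbb E_Ug=\mathbb E_U\big[|p-1|\,|g-t_0|\big]\ge\mathbb E_U\big[(1-p)_+|g-t_0|\big]\ge\theta\Big(\frac1K-U(|g-t_0|<\theta)\Big).$$
Since $\|g-t_0\|\ge1$, (4) and (5) give $U(|g-t_0|<\theta)\le K^C\theta^{1/k}$. A suitable $\theta$ then gives $\mathbb E_Pg-\mathbb E_Ug\ge K^{-C}$.

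So Step 2 of the algorithm picks the correct sign when $\zeta$ is below a fixed negative power of $K$. For larger $\zeta$, the claimed bound holds trivially after enlarging $C$. Passing from the coefficient norm to the supremum costs a factor $K^C$. The statement about samples follows from Hoeffding's inequality and a union bound over the monomials.

*(b)* We first choose $C_1$ so that
$$P(|g-t|\le4\gamma)\le\epsilon/2\quad\text{for every }t.\tag{9}$$
Put $\eta=(\epsilon/(4K))^k$. Partition $\Omega$ into equal cubes of side $r$, with $\eta K^{-C}\le r\le1$, on each of which $g$ varies by at most $\eta$. Let $p_-$ be the function equal on each cube to the infimum of $p$ there. Then $s(g-\eta)\le p_-\le p$, so A2 gives $\mathbb E_U(p-p_-)\le\epsilon/4$.

By (4) and (5), the set $\{|g-t|\le4\gamma\}$ fills at most a fraction $(K/r)^C\gamma^{1/k}$ of each cube. This is at most $\epsilon/4$ when $C_1$ is large. Since $p_-$ is constant on cubes and has integral at most one, (9) follows.

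For the stated sample size, two events hold together with probability at least $1-\delta$. First, $\sup_\Omega|\hat g-g|\le\gamma$, by (a). Second, the empirical distribution function of $g$ is uniformly within $\epsilon/8$ of the true one, by the Dvoretzky–Kiefer–Wolfowitz inequality.

Let $\tilde t$ be the order statistic of $g$ with the same rank as $\hat t_\alpha$. Then $|\tilde t-\hat t_\alpha|\le\gamma$ and $\alpha<P(g<\tilde t)\le\alpha+\epsilon/2$. Therefore
$$\{g\ge\tilde t+4\gamma\}\subseteq\hat S_\alpha\subseteq\{g\ge\tilde t\}\subseteq S_\alpha .$$
By (9), the first set has probability at least $1-\alpha-\epsilon$. ∎

## Appendix C.

This appendix proves Theorem 2. For polynomials $h$ and $F$, integration along segments gives
$$\mathbb E_U\big[\mathbf 1\{h>0\}\,\partial_i(w_iF)\big]=-\tfrac12\,\mathbb E_{x'}\sum_y\sigma_y\,w_iF(x',y).\tag{10}$$
The sum runs over the sign changes of $h(x',\cdot)$ in $(-1,1)$, with $\sigma_y=1$ at upward changes and $\sigma_y=-1$ at downward ones. At each of these points, $h=0$ and $\sigma_y\partial_ih=|\partial_ih|$. In particular, $M_P(g-t)=0$.

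**Lemma 6** *There is a constant $C_0\ge1$, depending only on $k$, with the following property. Assume (3), and let $0\le j\le k$. Suppose that $\|M_Ph\|\ge\|h\|/K$ for all $h\in\mathcal P_{j-1}$, where $\mathcal P_{-1}=\{0\}$. Let $q\in\mathcal P_j$ satisfy $\|q\|=1$ and $\|M_Pq\|\le K^{-C_0}$. Then, for one choice of sign,*
$$U\big(S\,\triangle\,\{\pm q>0\}\big)\le U(S)/K .$$

**Proof.** Otherwise, take for every $m$ a counterexample with $\|M_Pq\|\le K^{-m}$, and pass to the limit ring. We may assume that $j$ does not depend on $m$. Call a set *small* if its measure divided by $U(S)$ is negligible.

If $f$ divides $g-t$ in $R$, then $|g-t|\le K^C|f|+\xi$ on $\Omega$, with $\xi$ negligible. So (3) gives
$$U(|f|\le\eta)\le K\,(K^C\eta+\xi)^{1/k}\,U(S)\tag{11}$$
whenever $K^C\eta+\xi\le1/K$. In particular, $\{|f|\le\eta\}$ is small for negligible $\eta$.

*Step 1: removing squares.* Factor
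$$g-t=c\,u^2f_1\cdots f_\ell,$$
with $c\in\mathbb F\setminus\{0\}$ and pairwise non-associate irreducible $f_1,\dots,f_\ell$. Fix representatives, and let $h=cf_1\cdots f_\ell$ be their exact product.

The polynomials $h$ and $g-t$ have the same sign wherever $|g-t|$ exceeds a certain negligible number. Hence $S\triangle\{h>0\}$ is small. We may therefore replace $S$ by $\{h>0\}$ in the integrals that define $M_P$, keeping the normalization $U(S)$, at a negligible cost.

The polynomial $q\,\partial_ih$ is moderate and has degree at most $2k-1$, and $M_Pq$ is negligible. So (10) with $F=q\cdot q\,\partial_ih$ shows that, for every $i$,
$$\frac1{U(S)}\,\mathbb E_{x'}\sum_yw_i\,q^2\,|\partial_ih|\quad\text{is negligible},\tag{12}$$
where the sum runs over the sign changes of $h$.

*Step 2: a factor that affects the sign divides $q$.* Let $f$ be one of $f_1,\dots,f_\ell$. Suppose that neither $\{f>0\}$ nor $\{f<0\}$ is small. One of them has measure at least $1/2$, so $U(f>0)U(f\le0)/U(S)$ is not negligible.

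Take $\eta=K^{-b}$ with a large constant $b$. Lemma 1 and (11) give a coordinate $i$ for which $U(G_i(f,\eta))/U(S)$ is not negligible.

Put $\phi=w_i\,q\,\partial_ih$. A zero of $f$ at which $\phi\ne0$ is a simple zero of $h$ on its segment, so it is a sign change of $h$. Also $\phi^2\le K^Cw_iq^2|\partial_ih|$. By (12), the ratio $J_i(f,\phi)/U(G_i(f,\eta))$ is negligible.

Lemma 3 now shows that $f\mid\phi$, that $f\nmid w_i$, and that $\partial_if\ne0$. Modulo $f$, we have $\partial_ih=(h/f)\,\partial_if$. The polynomial $f$ divides neither factor: the first because $h$ is squarefree, and the second by degree. Hence $f\mid q$.

*Step 3: using minimality of the degree.* Let $h_0$ be the product of those $f_1,\dots,f_\ell$ that divide $q$. By Step 2, each remaining factor has constant sign outside a small set. After changing the sign of $h_0$ if necessary, $S\triangle\{h_0>0\}$ is small.

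Apply (10) to $h_0$ with $F=h_0x^\nu$. It shows that $M_Ph_0$ is negligible. Since $h_0\ne0$ in $R$, the hypothesis on $\mathcal P_{j-1}$ forces $\deg h_0\ge j$. Since $h_0\mid q$, we obtain $q=\lambda h_0$ with $\lambda\in\mathbb F\setminus\{0\}$.

Thus $\operatorname{sign}(\lambda)\,q$ and $h_0$ have the same sign wherever $|h_0|$ exceeds a certain negligible number. The exceptional set is small by (11), because $h_0$ divides $g-t$. So $S\triangle\{\operatorname{sign}(\lambda)\,q>0\}$ is small, which contradicts the choice of the counterexamples. ∎

**Proof of Theorem 2.** We have $K_{k+1}\le(K/\epsilon)^C$. By Hoeffding's inequality, the stated sample size gives $\|\hat M-M_P\|\le1/K_{k+1}$ with probability at least $1-\delta/2$. Assume this event.

Since $M_P(g-t)=0$, the stopping inequality of Algorithm 2 holds for some $j\le k$. At the first such $j$,
$$\|M_Pq_j\|\le3/K_{j+1}=K_j^{-C_0}.$$
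The inequality failed at the previous degree, if there is one. So $\|M_Ph\|\ge\|h\|/K_j$ on $\mathcal P_{j-1}$.

Condition (3) stays true when $K$ is increased, so Lemma 6 applies with $K_j$. For one choice of sign, the relative error is at most $1/K_j\le\epsilon/10$. With that sign, the polynomial is positive on a set of $P$-probability at least $0.9$. The majority vote selects it with probability at least $1-\delta/2$. ∎

## Appendix D.

This appendix proves the three propositions.

**Proof of Proposition 3.** Rescale the cube to $[0,1]^d$. Fix a public key, and write the verification algorithm as a circuit of NAND gates, with one variable for each wire. Encode a gate $c=\mathrm{NAND}(a,b)$ by the equation $a+b+2c-e=2$, where $e$ is a new bit. Add the equation that sets the output to one, and add three unused bits.

This gives at most $d$ affine equations $\ell_j=0$, with integer coefficients of absolute value at most two. Every message corresponds to exactly eight Boolean solutions, and each of them contains its signature. Put
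$$E(x)=\sum_j\ell_j(x)^2+\sum_ix_i(1-x_i),\qquad\theta=\frac1{100d^2},\qquad S=\{E<\theta\}.$$

Suppose that $E(x)<2\theta$. Let $z$ be the vertex nearest to $x$, and let $r=\|x-z\|_1$. Then $r<4\theta$ and $|\ell_j(z)|\le\sqrt{2\theta}+8\theta<1$, so $z$ is a solution.

Along a ray from a solution into the cube, $E=r+\kappa r^2$ with $|\kappa|\le4d$. For $r\le4\theta$, its slope lies in $[1/2,3/2]$. It reaches $\theta$ at a radius between $\theta(1-\frac1{2d})$ and $\theta(1+\frac1{2d})$. Thus $S$ consists of one corner region for each solution. Each region fills at least a third of the corner simplex of radius $\theta(1+\frac1{2d})$.

Let $g$ be the normalization of $-E$ in the original coordinates. The normalizing factor and its inverse are at most $d^{O(1)}$. The assumptions hold for the following reasons.

- A1 holds because $U(S)\le1/2$.
- Moving the level of $E$ by $\eta\le\theta/d$ moves each radius by at most $2\eta$. The relative change of volume is $O(d\eta/\theta)$, which gives A2.
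- On the three unused variables, the quadratic part of $g$ is at least $d^{-O(1)}$ times the identity. The quadratic part of a product of two affine functions has rank at most two. This gives A3.

Signatures of random messages suffice to sample from $P$. Extend a signed message to a solution, with random unused bits. Draw a uniform point of its simplex, and keep the point if it lies in $S$. Each attempt succeeds with probability at least $1/3$.

For messages of $\lambda$ bits, each message carries $P$-probability at most $3\cdot2^{-\lambda}$. The polynomially many messages used therefore carry probability $o(1)$. If the algorithm in the statement existed, rounding one output of its sampler would give a signature of a new message with probability at least $1/4-o(1)$. This contradicts the security of the scheme. ∎

**Proof of Proposition 4.** Let $t^*=\max_\Omega g$, and put $H(t)=-\log U(g>t)$ for $t<t^*$. This function is continuous, nonnegative and nondecreasing. The set $\{g>t^*-\rho/4\}$ contains a cube of side $\rho d^{-C}$, so
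$$H(t^*-\rho/4)\le Cd\log(2d/\rho).$$

Apply the weak-type Hardy–Littlewood maximal inequality to the measure $dH$ on $(-\infty,t^*-\rho/4]$. Put $\Lambda=Cd\rho^{-1}\log(2d/\rho)$ with $C$ large. For all $t\le t^*-\rho/2$ outside a set of measure at most $\rho/2$,
$$H(t+\eta)-H(t-\eta)\le\Lambda\eta\qquad\text{for all }0<\eta\le\rho/4 .$$
For such $t$ and for $\eta\le1/(2\Lambda)$,
$$U(|g-t|\le\eta)\le(e^{\Lambda\eta}-1)\,U(g>t)\le2\Lambda\eta\,U(g>t).$$
This gives (3) with $K=2\Lambda$. ∎

**Proof of Proposition 5.** For $h\in\mathcal P_k$, take its homogeneous part of degree $k$ and set all variables except the first three to zero. Let $\Delta(h)$ be the discriminant of this ternary form. It is a nonzero homogeneous polynomial of degree $e=3(k-1)^2$ in the coefficients. It vanishes when the form is zero or defines a singular complex curve.

If $h=uv+c$ as in A3, the ternary form is zero or is a product of two forms of positive degree. Two such forms have a common projective zero, which is a singular point of their product. So $\Delta(h)=0$.

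Let $\tilde g$ be the perturbed polynomial before normalization. As a polynomial in the standard Gaussian noise variables, $\Delta(\tilde g)$ has top-degree part $\rho^e\Delta$. Its $L^2$ norm is therefore at least $\rho^e/C$. By (5), $|\Delta(\tilde g)|\ge(\rho\delta)^e/C$ with probability at least $1-\delta/2$. By Markov's inequality, $\|\tilde g\|\le d^C/\delta$ with probability at least $1-\delta/2$.

On both events, $g=\tilde g/\|\tilde g\|$ satisfies $|\Delta(g)|\ge(\rho\delta/d)^C$. The function $\Delta$ is $C$-Lipschitz on the ball of radius two. Hence $g$ is at distance at least $(\rho\delta/d)^C$ from every polynomial $uv+c$ as in A3. ∎
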